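# VGIF: Globally Sound and Near-Complete Geometric Information Flow for LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Information flow control for an LLM agent requires a bound on how much an input span affects the model's output. Geometric Information Flow (GIF) bounds the mutual information $I(U_T;Y)$ between a Gaussian span perturbation and the output, but only to first order as the perturbation variance $\tau$ tends to zero. We introduce Variational GIF (VGIF), the value of a convex problem built from the model's Fisher geometry. For every locally Lipschitz model and every $\tau$, VGIF upper-bounds the flow with no remainder. It is strictly smaller than Efroimovich's log-determinant bound whenever that bound is finite and the Fisher geometry is not constant. It also has a converse: if the centered Hessians of the logits are bounded by a matrix $K$, then

$$I(U_T;Y)\le \mathrm{VGIF}\le 2I(U_T;Y)+\log\det(I_d+\tau^2K^2).$$

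For affine logits, VGIF is therefore within a factor of two of the true flow at every scale, dimension, and vocabulary size. For nonlinear logits, we prove that every sound measure based on Fisher geometry incurs the additive term in the worst case, up to a universal constant.

## 1 Introduction

An LLM agent reads untrusted and confidential text in the same context from which it chooses its actions. A monitor that enforces an information-flow policy must decide which parts of that context affected a given output. Underestimating a flow lets a violation through, and overestimating it blocks legitimate work. A flow measure should thus be *sound*, meaning never below the true flow, and close to *complete*, meaning never far above it.

Storek et al. (2026) give this problem a quantitative form. They add noise $U_T\sim\mathcal N(0,\tau I_d)$ to the embeddings of a span $T$ and define its flow into the output $Y$ as $I(U_T;Y)$. With $M_T(x)$ the Fisher pullback at the observed prompt $x$, their main result (Theorem 2.3) is

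$$I(U_T;Y)\le \mathrm{GIF}_T(\tau;x)+o(\tau),\qquad \mathrm{GIF}_T(\tau;x):=\tfrac12\log\det(I_d+\tau M_T(x)).\tag{1}$$

This certifies no fixed noise level. At a fixed $\tau$, GIF can underestimate or overestimate the flow by an arbitrary factor.

Soundness alone has a classical remedy. Let $M(u)$ be the pullback at the prompt perturbed by $u$. The inequality of Efroimovich (1979), revisited by Aras et al. (2019), gives

$$I(U_T;Y)\le\tfrac12\log\det\big(I_d+\tau\,\mathbb E M(U_T)\big).\tag{2}$$

However, averaging the pullback discards *where* the model is sensitive. A thin decision boundary is charged as though its sensitivity were present everywhere. Even for a single softmax layer, Eq. 2 can be of order $d$ when the flow is at most $\log d$.

We introduce Variational GIF (VGIF), which keeps this spatial information. It weights the Fisher geometry by a matrix that may change from point to point, and it charges for that change. Every choice of weight gives a sound bound, and the best constant weight gives Eq. 2. The main step is to construct, from the optimal transport maps of the posteriors, a weight whose cost is controlled by the true flow.

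Our contributions are: (1) a flow measure that is sound at every scale and strictly improves Eq. 2; (2) a converse with dimension-free constants, which gives a factor-two characterization for affine logits; and (3) a lower bound showing that the dependence on curvature is optimal up to a constant.

## 2 Variational Geometric Information Flow

This section defines VGIF and states its guarantees. Appendices B and C contain the proofs.

### 2.1 Setup and Global Geometry

We use the setting of Storek et al. (2026). Fix a prompt $x$ and a span with embedding $x_T\in\mathbb R^d$. Let $h_T$ map the span embedding to the final hidden state, and let $(W,b)$ be the output head on a vocabulary of size $V$. A perturbation $u$ produces logits and probabilities

$$z(u):=Wh_T(x_T+u)+b,\qquad \pi(u):=\mathrm{softmax}(z(u)).$$

We identify a model with its logit map $z:\mathbb R^d\to\mathbb R^V$. Let $G\sim\mathcal N(0,I_d)$, put $U_T=\sqrt\tau\,G$, and draw $Y\sim\pi(U_T)$. The *Fisher field* is

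$$M(u):=Dz(u)^\top\big(\mathrm{diag}\,\pi(u)-\pi(u)\pi(u)^\top\big)Dz(u),\tag{3}$$

so that $M(0)=M_T(x)$. The results also apply when $Y$ is a generated sequence of bounded length, with the sequence log-probabilities as logits.

Soundness needs only the following condition, under which $M$ exists almost everywhere.

**Assumption 2.1** (Lipschitz regularity). The map $z$ is locally Lipschitz on $\mathbb R^d$.

The converse uses a second-order condition.

**Assumption 2.2** (Bounded curvature). The map $z$ is $C^2$, and there is a matrix $K\succeq0$ such that, for all $u$ and $y$,

$$-K\preceq C_y(u)\preceq K,\qquad C_y(u):=\nabla^2z_y(u)-\sum_j\pi_j(u)\nabla^2z_j(u).$$

Neither assumption limits the size of the logit gradients, and affine logits have $K=0$. A dense pre-normalization transformer with smooth activations and a positive normalization constant satisfies both assumptions for some $K$, because each block has bounded first and second derivatives.

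### 2.2 From the Fisher Field to Information Flow

**Definition 2.3** (Gauge). A *gauge* is a bounded Borel field $B$ of symmetric positive definite $d\times d$ matrices on $\mathbb R^d$ with two properties. First, $\log\det B(G)$ is integrable. Second, there is a vector field $\delta B$ with $\mathbb E\|\delta B(G)\|^2<\infty$ such that

$$\mathbb E\langle\delta B(G),\phi(G)\rangle=\mathbb E\operatorname{tr}\big(B(G)D\phi(G)\big)\quad\text{for all }\phi\in C_c^\infty(\mathbb R^d;\mathbb R^d).\tag{4}$$

For smooth $B$, this field is the Gaussian divergence $\delta B(g)=B(g)g-\operatorname{div}B(g)$. The *cost* of a gauge is

$$\mathcal F_\tau(B;M):=\mathbb E\Big[\frac\tau2\operatorname{tr}\big(B(G)M(U_T)B(G)\big)-\log\det B(G)+\frac{\|\delta B(G)\|^2-d}{2}\Big],\tag{5}$$

and we define

$$\boxed{\mathrm{VGIF}_T(\tau;x):=\inf_{B\text{ a gauge}}\mathcal F_\tau(B;M).}\tag{6}$$

The problem is convex in $B$ and depends on the model only through its Fisher field. The first term rewards shrinking $B$ in the directions and places where the model is sensitive. The second charges for that shrinkage, and the third controls the variation of $B$.

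### 2.3 Global Soundness and Near-Completeness

**Theorem 2.4** (Global soundness). *Under Assumption 2.1, for every $\tau>0$,*

$$I(U_T;Y)\le\mathrm{VGIF}_T(\tau;x).$$

The proof transports each posterior of $G$ to the standard Gaussian. The flow equals the expected log-Jacobian of these maps, and an integration by parts against the gauge bounds it by Eq. 5.

Our central result is the converse.

**Theorem 2.5** (Near-completeness). *Under Assumption 2.2, for every $\tau>0$,*

$$\mathrm{VGIF}_T(\tau;x)\le2I(U_T;Y)+\log\det(I_d+\tau^2K^2),\tag{7}$$

$$\mathrm{VGIF}_T(\tau;x)\le I(U_T;Y)+\tfrac12\log\det(I_d+\tau K)+\tfrac d2.\tag{8}$$

*In particular, affine logits satisfy $I(U_T;Y)\le\mathrm{VGIF}_T(\tau;x)\le2I(U_T;Y)$.*

To prove it, we first add a Gaussian side observation that makes every posterior strongly log-concave. We then average the inverse Jacobians of the posterior transport maps over the observation, which yields a gauge. A second-variation inequality for these maps bounds the Fisher term of its cost.

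The factor two disappears at both ends of the noise range.

**Corollary 2.6** (Exactness in the limits).

*(a) If $z$ is Lipschitz on $\mathbb R^d$ and $C^1$ near $0$, then $I(U_T;Y)$, VGIF, and GIF all equal $\frac\tau2\operatorname{tr}M(0)+o(\tau)$ as $\tau\to0$.*

*(b) If $z$ is affine, then VGIF and $I(U_T;Y)$ converge to the same finite limit as $\tau\to\infty$.*

Part (a) recovers Eq. 1, with equality, for every measurable model that is $C^1$ near the observed prompt (Appendix B.6). Storek et al. assume instead a quadratic Taylor remainder at that one point.

The two theorems also compare different models, as needed when a small model is analyzed in place of a large one.

**Corollary 2.7** (Transfer). *Let a reference model satisfy Assumption 2.2 and have field $M$ and output $Y$. Let a target model on the same perturbation space satisfy Assumption 2.1 and have field $M'$ and output $Y'$. If $M'\preceq cM$ almost everywhere for some $c\ge1$, then*

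$$I(U_T;Y')\le c\big(2I(U_T;Y)+\log\det(I_d+\tau^2K^2)\big).$$

Thus a model whose Fisher field is dominated by that of an affine softmax layer carries at most twice that layer's flow, whatever its vocabulary.

### 2.4 Optimality of the Curvature Term

A *geometric measure* is any function $\mathsf S$ of $\tau$, the vocabulary size, the base distribution $\pi(0)$, and the entire field $M(\cdot)$. GIF, Eq. 2, and VGIF are examples. Call $\mathsf S$ *sound* if $\mathsf S\ge I(U_T;Y)$ for every smooth logit map with a finite vocabulary.

**Theorem 2.8** (Curvature lower bound). *Let $\mathsf S$ be a sound geometric measure. For every $d$, $\tau>0$, $K\succeq0$, and $A\ge1$, some smooth model satisfying Assumption 2.2 with this $K$ has*

$$\mathsf S\ge A\,I(U_T;Y)+\frac1{4000A}\log\det(I_d+\tau^2K^2).\tag{9}$$

*Another such model has*

$$\mathsf S\ge I(U_T;Y)+\tfrac12\log\det(I_d+\tau K)-2d.\tag{10}$$

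Taking $A=2$ shows that the additive term in Eq. 7 is optimal up to a universal constant, for every spectrum of $K$. Eq. 10 shows that the coefficient $\frac12$ of the log-determinant in Eq. 8 cannot be lowered.

## 3 Explicit Flow Certificates

A monitor need not solve Eq. 6, since the cost of any gauge bounds the flow. We give two explicit choices, with proofs in Appendix D.

**Proposition 3.1** (Strict improvement of Eq. 2). *Under Assumption 2.1, if $\mathbb E\operatorname{tr}M(U_T)<\infty$, then*

$$\mathrm{VGIF}_T(\tau;x)\le\tfrac12\log\det\big(I_d+\tau\,\mathbb EM(U_T)\big),$$

*with equality if and only if $M$ is constant almost everywhere.*

The pointwise choice $B=(I_d+\tau M)^{-1/2}$ moves the expectation outside the log-determinant. Write $\|\nabla M\|^2:=\sum_k\|\partial_kM\|_F^2$.

**Proposition 3.2** (Averaged GIF). *Under Assumption 2.1, if $M$ is locally Lipschitz, then for every $\tau>0$,*

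$$\mathrm{VGIF}_T(\tau;x)\le\frac12\,\mathbb E\log\det\big(I_d+\tau M(U_T)\big)+\frac{\tau^3}8\,\mathbb E\frac{\|\nabla M(U_T)\|^2}{\big(1+\tau\lambda_{\min}(M(U_T))\big)^3}.\tag{11}$$

The first term is GIF averaged over perturbed prompts. For $n$ conditionally independent outputs the field is $nM$, and the second term is at most $\frac1{8n}\mathbb E[\|\nabla M\|^2/\lambda_{\min}(M)^3]$. Eq. 11 is then a finite-sample upper bound of the form given asymptotically by Clarke & Barron (1994).

## 4 Analytic Evaluation

We compare the measures on models whose behavior can be calculated. Appendix E gives the calculations.

### 4.1 Is GIF reliable at a fixed noise level?

Take $d=1$ and $z(u)=(u-c,0)$. With $c=\sqrt\tau\to\infty$, GIF tends to zero while the flow tends to a positive constant. With $c=0$ and $\tau\to\infty$, GIF diverges while the flow stays below $\log2$. No constant multiple of GIF is therefore an upper or a lower bound, even for affine logits.

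### 4.2 How much does VGIF gain over earlier bounds?

Table 1: Leading behavior for $z(u)=(u,0)$.

| Quantity | $\tau\to0$ | $\tau\to\infty$ |
|---|---|---|
| True flow | $\tau/8$ | $\log2$ |
| **VGIF** | $\tau/8$ | $\log2$ |
| GIF | $\tau/8$ | $\frac12\log\tau$ |
| Efroimovich (Eq. 2) | $\tau/8$ | $\frac14\log\tau$ |
| Averaged GIF, without correction | $\tau/8$ | $0$ |

The gap can be exponential in high dimension. For $V=d$, $z(u)=u$, $\tau=d^2$, and large $d$, Eq. 2 is at least $\frac{d-1}2\log2$, whereas $\mathrm{VGIF}\le2\log d$.

Górecki et al. (2024, Eq. 7) give a bound for scalar inputs that also contains a free weight function. On the model of Table 1, every choice of their weight gives at least $(1+o(1))\sqrt{\tau/2\pi}$ as $\tau\to0$. Their bound thus also exceeds the flow by an unbounded factor. We do not claim that VGIF is smaller than it on every scalar model.

## 5 Related Work

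**Information flow in LLMs.** The flow semantics and the use of the Fisher pullback for this purpose are due to Storek et al. (2026), who also develop estimators and evaluate them on agents. We keep their semantics and address the range and tightness of the guarantee.

**Fisher information and mutual information.** The closest earlier results are Eq. 2 and the scalar bounds of Górecki et al. (2024). Aras et al. (2019) and Eskenazis & Shenfeld (2023) derive relatives of Eq. 2 from logarithmic Sobolev inequalities, and Melo (2026) treats pointwise information. For affine logits, the reverse logarithmic Sobolev inequality of Artstein-Avidan et al. (2012), applied to the posteriors, makes averaged GIF a lower bound on the flow. Table 1 shows that this lower bound can lose an unbounded factor. We know of no earlier multivariate bound that is valid for general channels and proved tight within a dimension-free factor on all affine softmax models.

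**Weighted inequalities.** Parameter-dependent weights are classical in Bayesian Cramér–Rao bounds for quadratic risk (Bobrovsky et al., 1987; Gill & Levit, 1995), and our gauges are an entropic counterpart. Inequalities relating the determinant and divergence of a positive matrix field appear in Serre (2018). Logarithmic Sobolev versions on submanifolds appear in Wang (2024) and the work cited there.

**Optimal transport.** Our soundness proof adapts the transport proof of the logarithmic Sobolev inequality by Cordero-Erausquin (2002). Lemma B.2 is a form of an estimate of Kolesnikov (2010, Eq. 10), and its proof uses his idea of translating the transport map. Using transport Hessians as integration-by-parts kernels parallels Fathi (2019). Gaining convexity from a Gaussian observation is familiar from stochastic localization (Eldan, 2013; El Alaoui & Montanari, 2022). What we add is the measure in Eq. 6, the averaged gauge that proves its converse, and the matching lower bound.

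## 6 Conclusion

Fisher geometry certifies information flow at every noise level. It determines the flow up to a factor of two and a curvature term that no sound geometric measure can avoid. We have not determined the best multiplicative constant or given an efficient algorithm for the infimum in Eq. 6. The results concern Gaussian embedding perturbations and do not cover discontinuous expert routing. We have not measured $K$ on deployed models, where it may be large.

## A Transport and Information-Theoretic Preliminaries

Write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$ and for its density. Logarithms are natural.

### A.1 Monotone Transport

Let $f$ be a positive, locally Lipschitz probability density on $\mathbb R^d$. We use three published results.

**Existence and regularity** (McCann, 1995; Cordero-Erausquin & Figalli, 2019, Corollary 5 of the arXiv version). There is a unique gradient $\Phi$ of a convex function that pushes $f$ to $\gamma$, called the Brenier map. It is a $C^1$ diffeomorphism of $\mathbb R^d$, and $S=\Phi^{-1}$ is the Brenier map from $\gamma$ to $f$. Both Jacobians are therefore symmetric positive definite, and everywhere

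$$f(g)=\gamma(\Phi(g))\det D\Phi(g).\tag{12}$$

**Contraction** (Caffarelli, 2000). If $f=e^{-\psi}$ with $\nabla^2\psi\succeq\kappa I_d$ and $\kappa>0$, then $DS\preceq\kappa^{-1/2}I_d$.

**Stability** (Villani, 2009, Corollary 5.23). If $f_n\to f$ weakly with bounded second moments, then $S_n\to S$ in $\gamma$-probability. Since the maps are monotone and $S$ is continuous, the convergence is locally uniform. The posteriors below depend continuously on the observation, so their transport maps, inverses, and Jacobians are jointly measurable.

### A.2 Gaussian Divergence

For $v\in W^{1,2}(\gamma;\mathbb R^d)$ there is $\delta v\in L^2(\gamma)$ with $\mathbb E[\varphi\,\delta v]=\mathbb E\langle v,\nabla\varphi\rangle$ for all test functions $\varphi$, and $\mathbb E(\delta v)^2\le\mathbb E\|v\|^2+\mathbb E\|Dv\|_F^2$ (Nualart, 2006, Proposition 1.3.1). Applied to the rows of a symmetric field $B\in W^{1,2}(\gamma)$, this gives Eq. 4 and

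$$\mathbb E\|\delta B\|^2\le\mathbb E\operatorname{tr}B^2+\sum_k\mathbb E\|\partial_kB\|_F^2.\tag{13}$$

For any gauge, Eq. 4 extends to compactly supported Lipschitz $\phi$ by mollification and dominated convergence.

### A.3 Softmax and Matrix Identities

The score $s_y:=\nabla\log\pi_y=Dz^\top(e_y-\pi)$ satisfies

$$\sum_y\pi_ys_y=0,\qquad\sum_y\pi_ys_ys_y^\top=M.\tag{14}$$

For $C^2$ logits, a second differentiation gives

$$-\nabla^2\log\pi_y=M-C_y,\qquad\sum_y\pi_yC_y=0.\tag{15}$$

A product of two symmetric positive definite matrices $P,P'$ has positive eigenvalues. Applying $\log t\le t-1$ to them gives

$$\log\det P+\log\det P'\le\operatorname{tr}(PP')-d.\tag{16}$$

## B Variational Geometric Information Flow: Full Theory and Proofs

Replacing $z(u)$ by $z(\sqrt\tau\,u)$ replaces $M(u)$ by $\tau M(\sqrt\tau\,u)$ and $K$ by $\tau K$. In B.1–B.5 we may therefore assume $\tau=1$ and $U_T=G$. We abbreviate $\mathcal F(B):=\mathcal F_1(B;M)$. Fields inside expectations are evaluated at $G$.

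### B.1 Information as a Log-Jacobian

**Lemma B.1.** *Let $\Omega$ be an observation with $I(G;\Omega)<\infty$ whose posterior densities $f_\omega$ are positive and locally Lipschitz. Let $\Phi_\omega$ be the Brenier map from $f_\omega$ to $\gamma$. Then $\Phi_\Omega(G)\sim\gamma$, the variable $\log\det D\Phi_\Omega(G)$ is integrable, and*

$$I(G;\Omega)=\mathbb E\log\det D\Phi_\Omega(G).$$

*Proof.* Conditionally on $\Omega$, the vector $\Phi_\Omega(G)$ has law $\gamma$. By Eq. 12,

$$\log\frac{f_\Omega(G)}{\gamma(G)}=\frac{\|G\|^2-\|\Phi_\Omega(G)\|^2}2+\log\det D\Phi_\Omega(G).$$

The left side is integrable with mean $I(G;\Omega)$, and both squared norms have mean $d$. ∎

### B.2 Global Soundness

*Proof of Theorem 2.4.* Fix a gauge $B$ of finite cost. Lemma B.1 applies to $\Omega=Y$, whose posteriors are $\gamma\pi_y/\Pr(Y=y)$. Define $\xi:=\delta B(G)-B(G)s_Y(G)$. By Eq. 14,

$$\mathbb E\|\xi\|^2=\mathbb E\|\delta B\|^2+\mathbb E\operatorname{tr}(BMB)<\infty.$$

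Let $\eta:\mathbb R^d\to[0,1]$ be smooth, compactly supported, and equal to one near the origin, and put $\eta_R(g)=\eta(g/R)$. Apply Eq. 4 to the compactly supported Lipschitz fields $\eta_R\pi_y\Phi_y$ and sum over $y$. Since $\nabla\pi_y=\pi_ys_y$, rearranging gives

$$\mathbb E\big[\eta_R\operatorname{tr}(B\,D\Phi_Y)\big]=\mathbb E\big[\eta_R\langle\xi,\Phi_Y\rangle\big]-\mathbb E\langle B\nabla\eta_R,\Phi_Y\rangle.$$

The last term is $O(1/R)$ because $B$ is bounded. The trace on the left is nonnegative. Fatou's lemma on the left and dominated convergence on the right yield

$$\mathbb E\operatorname{tr}(B\,D\Phi_Y)\le\mathbb E\langle\xi,\Phi_Y\rangle\le\tfrac12\mathbb E\|\xi\|^2+\tfrac d2.$$

By Lemma B.1 and Eq. 16,

$$I(G;Y)\le\mathbb E\operatorname{tr}(B\,D\Phi_Y)-d-\mathbb E\log\det B\le\mathcal F(B).$$

Taking the infimum over $B$ finishes the proof. ∎

### B.3 Second Variation of the Transport Map

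The next estimate is essentially due to Kolesnikov (2010). We give a proof that needs no growth conditions.

**Lemma B.2.** *Let $f=e^{-\psi}$ be a probability density with $\psi$ convex and $C^2$. Let $S$ be the Brenier map from $\gamma$ to $f$. Then*

$$\int\operatorname{tr}\big(DS\;\nabla^2\psi(S)\;DS\big)\,d\gamma\le d.$$

*Proof.* Let $R$ be any $C^1$ map with symmetric positive definite Jacobian, and define

$$\ell_R(w):=\log\gamma(w)+\psi(R(w))-\log\det DR(w).$$

Such a map is injective, so

$$\int e^{-\ell_R}\,d\gamma=\int f(R)\det DR\,dw\le1.\tag{17}$$

Fix a unit vector $e$ and put $S_t(w):=S(w+te)$. By Eq. 12,

$$\ell_S=0,\qquad\ell_{S_t}(w)=\log\frac{\gamma(w)}{\gamma(w+te)}=t\langle w,e\rangle+\frac{t^2}2.$$

For $0<\lambda<1$, set $R:=(1-\lambda)S+\lambda S_t$ and

$$J_t:=(1-\lambda)\psi(S)+\lambda\psi(S_t)-\psi(R)\ge0.$$

Concavity of $\log\det$ gives $\ell_R\le\lambda\ell_{S_t}-J_t$, and hence $e^{-\ell_R}\ge1+J_t-\lambda\ell_{S_t}$. Integrating and using Eq. 17,

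$$\int J_t\,d\gamma\le\frac{\lambda t^2}2.$$

For each $w$, Taylor's theorem gives

$$\lim_{t\to0}\frac{J_t}{t^2}=\frac{\lambda(1-\lambda)}2\,(DS\,e)^\top\nabla^2\psi(S)\,(DS\,e).$$

By Fatou's lemma, $(1-\lambda)\int(DS\,e)^\top\nabla^2\psi(S)(DS\,e)\,d\gamma\le1$. Let $\lambda\to0$ and sum over an orthonormal basis of vectors $e$. ∎

### B.4 The Averaged Gauge

Fix an integer $n\ge1$ and a matrix $L\succeq0$. Given $G$, draw $Y_1,\dots,Y_n$ independently from $\pi(G)$. Let $Z=L^{1/2}G+N$, where $N\sim\gamma$ is independent of everything else. Set

$$\Omega:=(Y_1,\dots,Y_n,Z),\qquad Q_\Omega(g):=I_d+L-\sum_{i=1}^nC_{Y_i}(g).$$

Conditional independence of the tokens and $Z$ given $G$, together with the Gaussian channel formula, implies

$$I(G;\Omega)\le I(G;Y_1,\dots,Y_n)+\tfrac12\log\det(I_d+L)<\infty.\tag{18}$$

**Lemma B.3** (Averaged gauge). *Under Assumption 2.2, suppose that $Q_\omega(g)\succeq\frac12I_d$ for all $\omega$ and $g$. Then*

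$$\mathrm{VGIF}\le I(G;\Omega)+\frac1{2n}\min\big\{d,\;2I(G;\Omega)-\mathbb E\log\det Q_\Omega\big\}.$$

*Proof.* **Step 1: Define the gauge.** The posterior at $\omega=(y_1,\dots,y_n,\zeta)$ is $e^{-\psi_\omega}$, where

$$\psi_\omega(g)=\tfrac12\|g\|^2+\tfrac12\|\zeta-L^{1/2}g\|^2-\sum_i\log\pi_{y_i}(g)+\text{const}.$$

By Eq. 15,

$$\nabla^2\psi_\omega=Q_\omega+nM\succeq\tfrac12I_d.\tag{19}$$

Let $\Phi_\omega$ be its Brenier map to $\gamma$ and let $S_\omega=\Phi_\omega^{-1}$. Define

$$B_\omega:=(D\Phi_\omega)^{-1}=DS_\omega\circ\Phi_\omega,\qquad\bar B(g):=\mathbb E[B_\Omega(g)\mid G=g].$$

The contraction theorem gives $0\prec B_\omega\preceq\sqrt2\,I_d$, and $\bar B$ inherits these bounds.

**Step 2: Bound the determinant term.** By Jensen's inequality and Lemma B.1,

$$-\mathbb E\log\det\bar B\le-\mathbb E\log\det B_\Omega=I(G;\Omega).\tag{20}$$

Since $\bar B$ is bounded, this also shows that $\log\det\bar B$ is integrable.

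**Step 3: Bound the divergence term.** For a test field $\phi$, Gaussian integration by parts gives

$$\int\langle w,\phi(S_\omega(w))\rangle\,d\gamma(w)=\int\operatorname{tr}\big(D\phi(S_\omega(w))\,DS_\omega(w)\big)\,d\gamma(w).$$

Substitute $g=S_\omega(w)$ and average over $\omega$ to obtain

$$\mathbb E\langle\Phi_\Omega,\phi\rangle=\mathbb E\operatorname{tr}(B_\Omega D\phi)=\mathbb E\operatorname{tr}(\bar B\,D\phi).$$

Thus $\bar B$ is a gauge with $\delta\bar B(G)=\mathbb E[\Phi_\Omega(G)\mid G]$, and

$$\mathbb E\|\delta\bar B\|^2\le\mathbb E\|\Phi_\Omega\|^2=d.\tag{21}$$

**Step 4: Bound the Fisher term.** The function $B\mapsto\operatorname{tr}(BMB)=\|M^{1/2}B\|_F^2$ is convex, and $M$ depends only on $G$. Jensen's inequality, Lemma B.2, and Eq. 19 give

$$n\,\mathbb E\operatorname{tr}(\bar BM\bar B)\le n\,\mathbb E\operatorname{tr}(B_\Omega MB_\Omega)\le d-\mathbb E\operatorname{tr}(B_\Omega^2Q_\Omega).$$

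The right side is at most $d$. By Eq. 16, it is also at most

$$-2\,\mathbb E\log\det B_\Omega-\mathbb E\log\det Q_\Omega=2I(G;\Omega)-\mathbb E\log\det Q_\Omega.$$

Substituting these bounds and Eqs. 20–21 into $\mathcal F(\bar B)$ proves the lemma. ∎

### B.5 Assembly of the Converse

*Proof of Theorem 2.5.* Take $n=1$. For Eq. 8, choose $L=K$. Then $Q_\omega\succeq I_d$, and the claim follows from Eq. 18 and the first term of the minimum in Lemma B.3.

For Eq. 7, choose $L=K^2$. Then $Q_\omega\succeq I_d+K^2-K\succeq\frac34I_d$. We show that $\mathbb E\log\det Q_\Omega\ge0$. Put

$$X:=(I_d+K^2)^{-1/2}C_Y(G)(I_d+K^2)^{-1/2},\qquad P:=K(I_d+K^2)^{-1}.$$

Eq. 15 gives $\mathbb EX=0$, and Assumption 2.2 gives $-P\preceq X\preceq P\preceq\frac12I_d$. Consequently,

$$\operatorname{tr}P^2-\operatorname{tr}X^2=\operatorname{tr}\big((P-X)(P+X)\big)\ge0.$$

Let $k_i$ be the eigenvalues of $K$. Since $\log(1-t)\ge-t-t^2$ for $|t|\le\frac12$,

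$$\begin{aligned}\mathbb E\log\det Q_\Omega&=\log\det(I_d+K^2)+\mathbb E\log\det(I_d-X)\\&\ge\sum_i\Big(\log(1+k_i^2)-\frac{k_i^2}{(1+k_i^2)^2}\Big)\ge0.\end{aligned}$$

The last step uses $\log(1+t)\ge t/(1+t)$. Lemma B.3 and Eq. 18 now give

$$\mathrm{VGIF}\le2I(G;\Omega)\le2I(G;Y)+\log\det(I_d+K^2).\qquad∎$$

### B.6 Limits and Transfer

*Proof of Corollary 2.6.* (a) The gauge $I_d$ has cost $\frac\tau2\mathbb E\operatorname{tr}M(U_T)$, which is $\frac\tau2\operatorname{tr}M(0)+o(\tau)$ by bounded convergence.

For the lower bound, let $P_Y=\mathbb E\pi(U_T)$. Dominated convergence and $\mathbb EG=0$ give $P_Y=\pi(0)+o(\sqrt\tau)$. For fixed $g$, it follows that $\pi(\sqrt\tau g)-P_Y=\sqrt\tau\,D\pi(0)g+o(\sqrt\tau)$. Hence

$$\tau^{-1}D_{\mathrm{KL}}\big(\pi(\sqrt\tau g)\,\|\,P_Y\big)\to\tfrac12g^\top M(0)g.$$

Fatou's lemma gives $\liminf I(U_T;Y)/\tau\ge\frac12\operatorname{tr}M(0)$. Theorem 2.4 then gives the claim for the flow and for VGIF. The claim for GIF follows by expanding the log-determinant.

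(b) Write $z_y(u)=\langle a_y,u\rangle+\beta_y$ and $\mathcal I_n(\tau):=I(U_T;Y_1,\dots,Y_n)$. Lemma B.3 with $L=0$ has $Q_\omega=I_d$, so

$$\mathcal I_1(\tau)\le\mathrm{VGIF}_T(\tau;x)\le(1+1/n)\,\mathcal I_n(\tau).\tag{22}$$

For almost every $g$, a unique vector $a^*(g)$ among the distinct slopes maximizes $\langle a,g\rangle$. As $\tau\to\infty$, $\pi(\sqrt\tau g)$ converges to the softmax of $\beta$ restricted to $\{y:a_y=a^*(g)\}$.

In this limiting channel, one token determines $a^*(G)$, and the tokens are independent of $G$ given $a^*(G)$. By bounded convergence and continuity of entropy on a finite set, $\mathcal I_n(\tau)\to H(a^*(G))$ for each $n$. Let $\tau\to\infty$ and then $n\to\infty$ in Eq. 22. ∎

**Localization.** Suppose that $z$ is measurable and is $C^1$ near $0$. Compose it with the projection onto a small closed ball about $0$. The resulting model satisfies (a) and agrees with $z$ outside an event of probability $O(e^{-c/\tau})$. Both terms of $I(U_T;Y)=H(P_Y)-\mathbb EH(\pi(U_T))$ therefore change by $o(\tau)$. So the original model has $I(U_T;Y)=\mathrm{GIF}_T(\tau;x)+o(\tau)$.

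*Proof of Corollary 2.7.* Theorem 2.4 for a constant model gives $\mathcal F_\tau(B;0)\ge0$ for every gauge. The cost is monotone and affine in the field, so

$$I(U_T;Y')\le\mathcal F_\tau(B;cM)=c\,\mathcal F_\tau(B;M)-(c-1)\mathcal F_\tau(B;0)\le c\,\mathcal F_\tau(B;M).$$

Take the infimum and apply Eq. 7. ∎

## C Optimality of the Curvature Term

We construct two models that no geometric measure can distinguish. The first repeatedly traverses a small circle of output distributions. The second carries almost as much information as a Gaussian channel. After rescaling and rotating, assume $\tau=1$ and $K=\mathrm{diag}(k_1,\dots,k_d)$.

### C.1 A Periodic Model

For $0<\varepsilon\le\frac12$ and $j\in\{0,1,2\}$, define

$$c_j(\theta):=\cos\Big(\theta-\frac{2\pi j}3\Big),\qquad q_j(\theta):=\frac{(1+\varepsilon c_j(\theta))^2}{3(1+\varepsilon^2/2)}.$$

These probabilities sum to one because $\sum_jc_j=0$ and $\sum_jc_j^2=\frac32$.

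**Lemma C.1.** *Let $k>0$ and $\alpha^2=k/(8\varepsilon)$. The scalar model $g\mapsto q(\alpha g)$ satisfies Assumption 2.2 with $K=k$. Its flow is at most $3\varepsilon^2$, and its Fisher field is the constant*

$$m=\frac{k\varepsilon}{2(2+\varepsilon^2)}.$$

*Proof.* The Fisher information in $\theta$ is

$$\kappa:=4\sum_j\big(\partial_\theta\sqrt{q_j}\big)^2=\frac{4\varepsilon^2}{2+\varepsilon^2},$$

and $m=\alpha^2\kappa$.

Use the logits $z_j=2\log(1+\varepsilon c_j)$. Since $|c+\varepsilon|\le1+\varepsilon c$ for $|c|\le1$,

$$|\partial_\theta^2z_j|=\frac{2\varepsilon|c_j+\varepsilon|}{(1+\varepsilon c_j)^2}\le\frac{2\varepsilon}{1-\varepsilon}\le4\varepsilon.$$

The centered second derivatives in $g$ are thus bounded by $8\varepsilon\alpha^2=k$.

Finally, the flow is at most the largest KL divergence of $q(\theta)$ from the uniform law. This is bounded by the $\chi^2$ divergence, and the triangle inequality gives

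$$\frac13\sum_j(3q_j-1)^2\le\frac13\sum_j\big(2\varepsilon c_j+\varepsilon^2(c_j^2-\tfrac12)\big)^2\le\Big(\sqrt2\,\varepsilon+\frac{\varepsilon^2}2\Big)^2\le3\varepsilon^2.\qquad∎$$

### C.2 An Informative Model with the Same Geometry

**Lemma C.2.** *For every $\eta>0$, there is a positive distribution $r_0$ on a finite set with the following property. Some smooth model has the same vocabulary, base distribution, and Fisher field as $g\mapsto r_0\otimes q(\alpha g)$, and has flow at least $\frac12\log(1+m)-\eta$.*

*Proof.* Choose $0<m'<m$ and quantize $\sqrt{m'}\,G+N$ into finitely many intervals, where $N$ is an independent standard Gaussian. Mutual information converges along refining partitions that generate the Borel sets. We can therefore choose $m'$ and the intervals so that the quantized output carries at least $\frac12\log(1+m)-\eta$ nats.

Its conditional law $r(g)$ is smooth and positive. Its Fisher information $m_r(g)$ is smooth and, by data processing, at most $m'$. Define the smooth function

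$$\theta(g):=\int_0^g\sqrt{(m-m_r(t))/\kappa}\,dt.$$

The model $r(g)\otimes q(\theta(g))$ has Fisher information $m_r+\kappa(\theta')^2=m$. Its flow is at least that of its first component. Taking $r_0=r(0)$ matches the vocabularies and base distributions. ∎

### C.3 Assembly of the Lower Bound

*Proof of Theorem 2.8.* If $K=0$, a constant model suffices. Otherwise, ignore the coordinates with $k_i=0$. On each remaining coordinate, use the model $r_0\otimes q(\alpha g_i)$ with parameters $(k_i,\varepsilon_i)$, and output the tuple of results.

The constant factors $r_0$ affect neither flow nor curvature. The logits add across coordinates, so the product satisfies Assumption 2.2 with matrix $K$. Its flow is at most $\sum_i3\varepsilon_i^2$.

The measure $\mathsf S$ takes the same value on the product of the models from Lemma C.2, where it must be sound. For any prescribed $\eta>0$, we thus obtain a model with

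$$\mathsf S-A\,I(G;Y)\ge\sum_i\Big(\tfrac12\log(1+m_i)-3A\varepsilon_i^2\Big)-d\eta.\tag{23}$$

For Eq. 9, put $t_i=\min\{k_i,1\}$, $\varepsilon_i=t_i/(100A)$, and $\ell_i=\log(1+k_it_i)$. Then $m_i\ge k_it_i/(500A)$, and concavity of the logarithm gives $\frac12\log(1+m_i)\ge\ell_i/(1000A)$. Considering $k_i\le1$ and $k_i\ge1$ separately gives

$$t_i^2\le\frac{\ell_i}{\log2}\le\frac32\ell_i,\qquad\ell_i\ge\frac12\log(1+k_i^2).$$

The $i$th summand in Eq. 23 is therefore at least

$$\frac{(10-4.5)\,\ell_i}{10^4A}>\frac{\log(1+k_i^2)}{4000A}.$$

The inequality is strict, so a small enough $\eta$ proves Eq. 9.

For Eq. 10, take $A=1$ and $\varepsilon_i=\frac12$, so that $m_i=k_i/9$. The $i$th summand is at least $\frac12\log(1+k_i)-\log3-\frac34$. Since $\log3+\frac34<2$, a small enough $\eta$ again suffices. ∎

## D Explicit Flow Certificates

### D.1 Constant Gauges

*Proof of Proposition 3.1.* Normalize $\tau=1$, and set $\bar M=\mathbb EM(G)$ and $B_0=(I_d+\bar M)^{-1/2}$. Then $\delta B_0(g)=B_0g$ and $\mathcal F(B_0)=\frac12\log\det(I_d+\bar M)$, which proves the inequality.

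Let $\Theta$ be a smooth, compactly supported symmetric matrix field. For small $|t|$, the field $B_0+t\Theta$ is a gauge. Using $\mathbb E\langle B_0G,\delta\Theta\rangle=\mathbb E\operatorname{tr}(B_0\Theta)$ and $B_0^{-1}=B_0(I_d+\bar M)$,

$$\frac{d}{dt}\Big|_{t=0}\mathcal F(B_0+t\Theta)=\mathbb E\operatorname{tr}\big((B_0M-B_0^{-1}+B_0)\Theta\big)=\mathbb E\operatorname{tr}\big(B_0(M-\bar M)\Theta\big).$$

If $B_0$ is optimal, this vanishes for every $\Theta$. Then $B_0(M-\bar M)+(M-\bar M)B_0=0$ almost everywhere. Writing this in an eigenbasis of $B_0\succ0$ shows that $M=\bar M$ almost everywhere.

Conversely, suppose that $M$ is constant. Rotated products of the models in Lemma C.2 have field $M$ and flows arbitrarily close to $\frac12\log\det(I_d+M)$. VGIF depends only on the field, so Theorem 2.4 forces equality. ∎

### D.2 The Pointwise Gauge

*Proof of Proposition 3.2.* Assume that the right side of Eq. 11 is finite. Set $P(g)=I_d+\tau M(\sqrt\tau g)$ and $B=P^{-1/2}$.

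In an eigenbasis of $P$, each entry of $\partial_kB$ equals the corresponding entry of $\partial_kP$ times a divided difference of $t\mapsto t^{-1/2}$ at two eigenvalues (Bhatia, 1997, Theorem V.3.3). Hence, almost everywhere,

$$\sum_k\|\partial_kB(g)\|_F^2\le\frac{\tau^3\|\nabla M(\sqrt\tau g)\|^2}{4\,\lambda_{\min}(P(g))^3}.$$

Thus $B$ is bounded, lies in $W^{1,2}(\gamma)$, and has an integrable log-determinant. It is a gauge, and Eq. 13 gives

$$\mathcal F_\tau(B;M)\le\tfrac12\,\mathbb E\Big[\operatorname{tr}(BPB)-d+\log\det P+\sum_k\|\partial_kB\|_F^2\Big].$$

Since $BPB=I_d$, Eq. 11 follows. ∎

## E Evaluation Details

Let $\sigma(u)=1/(1+e^{-u})$. The model $z(u)=(u-c,0)$ has field $M(u)=\sigma'(u-c)\le e^{-|u-c|}$.

**Shifted threshold.** For $c=\sqrt\tau\to\infty$, GIF is at most $\frac\tau2e^{-\sqrt\tau}\to0$. The channel converges to the indicator of $G>1$, so the flow tends to the positive entropy of that indicator.

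**Table 1.** Take $c=0$. The first column follows from $M(0)=\frac14$, and the first two rows follow from Corollary 2.6 and its proof. GIF equals $\frac12\log(1+\tau/4)$. Since $\int\sigma'=1$, we have $\tau\,\mathbb EM(U_T)\sim\sqrt{\tau/2\pi}$ as $\tau\to\infty$, which gives the entry for Eq. 2. For the last row,

$$\mathbb E\log(1+\tau M(U_T))\le\frac1{\sqrt{2\pi\tau}}\int\log(1+\tau e^{-|u|})\,du=O\Big(\frac{\log^2\tau}{\sqrt\tau}\Big).$$

**Large vocabulary.** For $z(u)=u$ we have $M=D\pi$ and

$$\langle u,\pi(u)\rangle=\log\sum_ie^{u_i}-H(\pi(u))\ge\max_iu_i-\log d.$$

With $\tau=d^2$ and $d$ large, Gaussian integration by parts gives

$$\tau\,\mathbb E\operatorname{tr}M(U_T)=\mathbb E\langle U_T,\pi(U_T)\rangle\ge d\,\mathbb E\max_iG_i-\log d\ge d.$$

The matrix $\tau\,\mathbb EM(U_T)$ is permutation invariant and annihilates the all-ones vector. Its other $d-1$ eigenvalues are thus equal and at least one. So Eq. 2 is at least $\frac{d-1}2\log2$, while Theorem 2.5 gives $\mathrm{VGIF}\le2\log d$.

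**The scalar weighted bound.** By Eqs. 5–7 of Górecki et al. (2024), their bound with weight $f>0$ on the model of Table 1 is at least

$$\log(A_++A_-)-\mathbb E\log f(U_T),\qquad A_\pm:=\sup_u\sigma(\pm u)f(u).$$

For $u\ne0$ we have $f(u)\le A_{\operatorname{sign}u}/\sigma(|u|)$. The expression is therefore at least

$$\log\frac{A_++A_-}{\sqrt{A_+A_-}}+\mathbb E\log\sigma(|U_T|)\ge\mathbb E\log\big(2\sigma(|U_T|)\big).$$

The right side does not depend on $f$ and is asymptotic to $\sqrt{\tau/2\pi}$ as $\tau\to0$.
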